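# Event-Triggered Practical Consensus on Undirected Graphs with Polylogarithmically Competitive Communication and Control Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how few broadcasts and control updates suffice to keep neighboring agents close under disturbances. The benchmark is a centralized controller that knows the disturbances in advance and pays only for its control updates. We consider $N$ identical linear agents on any connected undirected graph. They sense relative values of a minimum-phase output of relative degree one, and their relative disturbances are bounded and fixed in advance. The agents share a sampling clock with a sufficiently short period $\tau$, and transmission times are neglected. Suppose that the benchmark keeps the outputs of all neighbors within $\epsilon$ on $[0,T]$ using $K$ updates. We give a randomized distributed protocol that keeps them within $(1+\eta)\epsilon$ after the first period. Apart from a one-off set-up, its expected number of broadcasts and updates together is $O(\eta^{-2}\log^6N\,\log(1/\tau)\,(K+N+NT))$. It needs no prior information about the graph. For every stabilizable pair with independent inputs, the result extends to state consensus with a graph-independent loss in tolerance. For $\eta\le 1/2$ and small $\epsilon$, a factor of order $\log N\log(1/\epsilon)$ is unavoidable on hypercubes, even for centralized causal controllers. We also show that no comparable guarantee exists when the tolerance is imposed on all pairs of agents.

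## 1 Introduction

Event-triggered consensus is meant to save two resources, namely messages and changes of the actuator commands. Cheng, Lv, Li and Duan [1] showed that both can be made discrete in time without using global information. Their theorems exclude Zeno behavior, so that finitely many events occur in finite time. To compare protocols, they count events in a simulation.

This leaves open whether the count is anywhere near the smallest possible one. For a given disturbance there is a least number of control updates with which a given accuracy can be maintained. A controller attaining it may use the whole graph, the whole state and the whole future. This paper shows that a causal distributed protocol can come within logarithmic factors of that number, up to a baseline that is linear in the network size and the horizon. This holds even when the protocol is also charged for its broadcasts.

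### 1.1 Literature Review

Distributed triggering rules were developed in [2,3] and are surveyed in [4]. Adaptive gains remove the need for global information [1,5], and positive inter-event times are enforced in [6]. Communication is minimized under a deadline for single integrators in [7]. Recent protocols guarantee a quadratic cost relative to full communication [8] or a prescribed transient [9]. These works do not compare the number of events with the offline minimum for each disturbance.

Such comparisons are the subject of competitive analysis [10]. The closest work is the online tracking of Yi and Zhang [11]. There, one observer keeps one receiver informed about a signal, possibly by sending predictions, and logarithmic competitive ratios are obtained. Tang, Li and Tao [12] study several observers and one receiver. Competitive movement cost under packing and covering constraints is obtained centrally in [13]. Repair effort that scales with the number of faults is the theme of [14], and tolerances between neighbors are central to gradient clock synchronization [15].

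We borrow three tools. The clusters are generated by exponential shifts, with the overlap estimate of [16]. Writing a function on a graph as a telescoping sum over pairs of clusters follows the oblivious routing of [17]. The Lyapunov argument adapts the analysis of gradient descent against a moving comparator [18,19].

### 1.2 Main Contribution

The network creates a difficulty that is absent from a single loop. When an edge drifts apart, the cheapest repair may involve one endpoint or half of the network, and the endpoints cannot tell which. Every repair also disturbs other edges, which may have almost no margin left. Moreover, the benchmark lets every edge fluctuate over its whole tolerance for free, so the protocol cannot afford to report these fluctuations.

We cover the graph by overlapping patches at all scales. A triggered edge calls a patch with probability inversely proportional to the cost of moving it. Under the assumptions of Section 2, the results are as follows.

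1. On every connected undirected graph, the protocol attains the benchmark's output tolerance up to a factor $1+\eta$. Its expected number of events exceeds $K+N(1+T)$ by at most a factor $O(\eta^{-2}\log^6N\log(1/\tau))$ (Theorem 1). The factor does not otherwise depend on the diameter, the degrees or the Laplacian spectrum.
2. For integrators on hypercubes, with $\eta\le1/2$ and small $\epsilon$, every causal controller loses a factor of order $\log N\log(1/\epsilon)$ (Theorem 2).
3. With relative sensing, a tolerance between distant integrator agents can require order $T/\epsilon$ events when the benchmark needs none (Theorem 3).

To our knowledge, Theorem 1 is the first bound on both resources of a consensus protocol in terms of the offline minimum number of control updates.

### 1.3 Organization of the Paper

Section 2 states the problem. Section 3 presents the protocol and the main theorem, and Section 4 gives the lower bounds. Sections 5 and 6 contain discussions and the conclusion. The supporting lemmas are in the appendices.

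### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\|\cdot\|$ for the induced matrix norm, and $\log$ for the logarithm to base 2. Each edge $e=(i,j)$ has a fixed orientation, and $z_e=z_i-z_j$ for any quantity $z$ attached to the agents. The letter $c$ denotes positive constants that depend only on $(A,B,C)$ and may change from line to line.

## 2 Problem Formulation

Consider $N\ge2$ agents
$$\dot x_i=Ax_i+Bu_i+w_i,\qquad y_i=Cx_i,\tag{1}$$
with $x_i\in\mathbf R^n$ and $u_i,y_i\in\mathbf R^m$. They form a connected undirected graph with node set $\mathcal V$, distance $\operatorname{dist}$ and diameter $D$. Fix $\epsilon>0$ and $\eta\in(0,1]$.

**Assumption 1.** The matrix $CB$ is invertible. With $\Pi=I-B(CB)^{-1}C$, the restriction of $\Pi A$ to $\ker C$ is Hurwitz.

**Assumption 2.** The initial states and the locally integrable disturbances $w_i$ are fixed independently of the random choices of the protocol. For a known $W\ge\epsilon$, every edge satisfies $|x_e(0)|\le W$ and $|w_e(t)|\le W$ for all $t$.

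**Assumption 3.** The agents have distinct identifiers. At the times $k\tau$, each agent senses $y_i-y_j$ for each neighbor $j$. Computation and transmission take negligible time. As in gossip models [20], triggered edges act one at a time, in any order that does not anticipate future random choices.

All inputs are piecewise constant. An *update* is a change of one agent's input. A *broadcast* is one transmission from an agent to its neighbors. An *event* is an update or a broadcast. Sensing is not counted.

**Definition 1.** A *competitor* on $[0,T]$ is a deterministic solution $(x_i^*,u_i^*,y_i^*)$ of (1), with the same disturbances, such that $x_i^*(0)-x_i(0)\in\operatorname{im}B$ and
$$|y_e^*(t)|\le\epsilon\quad\text{for all edges }e\text{ and all }t\in[0,T].$$
We denote by $K_i$ the number of updates of $u_i^*$ and put $K=\sum_iK_i$.

A competitor may be chosen with full knowledge of the graph and the disturbances, and it receives an initial impulse for free. Competitors always exist. Indeed, start from $\Pi x_i(0)$ and hold $CBu_i^*=-y_i^*(k\tau')/\tau'$ over periods of length $\tau'$. The estimate in the proof of Lemma 3 then gives $|y_e^*|\le c\tau'W$ for small $\tau'$.

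The goal is to match the tolerance of every competitor with a number of events not much larger than $K$.

## 3 Competitive Consensus for Undirected Graphs

### 3.1 The Patches

We number the agents in the order of their identifiers. Let $D_0$ be the largest distance from agent 1, and let $L$ be the least positive integer with $2^L\ge D_0$. Then $D\le2^{L+1}$ and $2^L\le2N$.

For each level $l=1,\dots,L$, each agent $a$ draws an independent exponential variable $\delta_a^l$ of mean one. Define
$$f_a^l(i)=\max_b\{\delta_b^l-2^{-l}\operatorname{dist}(b,i)\}-\{\delta_a^l-2^{-l}\operatorname{dist}(a,i)\},$$
$$\chi_a^l(i)=\max\{0,1-f_a^l(i)\},\qquad \mathcal C_a^l=\{i: f_a^l(i)<3\}.$$
The nonempty sets $\mathcal C_a^l$ are the *clusters* of level $l$. At level $0$ the clusters are the singletons $\mathcal C_a^0=\{a\}$. At level $L+1$ the only cluster is $\mathcal C_1^{L+1}=\mathcal V$. At these two levels, $\chi_a^l$ is the indicator function of the cluster. Every cluster chooses a *representative* uniformly at random among its members.

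Since $\max_a\chi_a^l(i)=1$, for fixed $l$ and $i$ the intervals
$$I_a^l(i)=\Big[\max_{b<a}\chi_b^l(i),\ \max_{b\le a}\chi_b^l(i)\Big)$$
partition $[0,1)$, where an empty maximum is zero. For $0\le l\le L$, let $\psi_{lab}(i)$ be the length of $I_a^l(i)\cap I_b^{l+1}(i)$.

Consider the subgraph induced by the agents at distance less than $2^l$ from the support of $\psi_{lab}$. Each connected component $S$ of this subgraph defines a *patch* $F=(l,a,b,S)$, with the following data.

- Its set is $S_F=S$ and its scale is $R_F=2^l$.
- Its profile $\psi_F$ equals $\psi_{lab}$ on $S$ and zero elsewhere.
- $\alpha_F$ and $\beta_F$ are the representatives of $\mathcal C_a^l$ and $\mathcal C_b^{l+1}$.
- Its *manager* is the first agent of $S$. The number $\ell_F$ is the sum of the distances from the manager to $\alpha_F$ and $\beta_F$, or $1$ if this sum is zero.
- Its price is $\omega_F=|S_F|+\ell_F$, and its noise level is $\nu_F=\epsilon\ell_F$.

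For $e=(i,j)$, put
$$\psi_{F,e}=\psi_F(i)-\psi_F(j),\qquad \mathcal F_e=\{F:\psi_{F,e}\ne0\},\qquad M_e=|\mathcal F_e|.$$
By Lemma 1 in Appendix A, every family of vectors $(h_i)$ satisfies
$$h_e=\sum_{F\in\mathcal F_e}\psi_{F,e}\,(h_{\alpha_F}-h_{\beta_F}).\tag{2}$$
In particular, $M_e\ge1$.

These data are computed once, by flooding and echo from the identifiers. The set-up needs no prior knowledge of the graph and does not depend on the disturbances, $\epsilon$ or $T$. Its messages are not counted below.

### 3.2 The Protocol

Let
$$\sigma_i(t)=\int_0^tCBu_i,\qquad p_i=\sigma_i-y_i,\qquad q_F[k]=p_{\alpha_F}(k\tau)-p_{\beta_F}(k\tau).$$
Each patch stores an affine function $\pi_F:\mathbf R\to\mathbf R^m$, an index $k_F$ and an offset $\vartheta_F\in\mathbf R^m$. Their initial values are $0$, $-1$ and $0$. At step $k$, that is, at time $k\tau$, the patch is *stale* if
$$|q_F[k]-\pi_F(k)|>12\nu_F,$$
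and *fresh* otherwise. This condition is tested only when the patch is called.

During step $k$, the current target of agent $i$ is
$$s_i=\sum_F\psi_F(i)\big(\pi_F(k)+\vartheta_F\big).\tag{3}$$
The triggering condition for an edge is
$$|\rho_e|>(1+\eta/2)\epsilon,\qquad \rho_e=s_e-p_e(k\tau).\tag{4}$$
As long as some edge satisfies (4), an endpoint of one such edge performs a *trial*. It calls at most one patch, choosing $F\in\mathcal F_e$ with probability $1/(M_e\omega_F)$. With the remaining probability it does nothing and sends nothing. A called patch acts as follows.

- If it is stale, it is *refreshed*: $\pi_F$ becomes the line through $(k_F,\pi_F(k_F))$ and $(k,q_F[k])$, and then $k_F$ is set to $k$.
- If it is fresh, its offset is changed by
$$\vartheta_F\leftarrow\operatorname{Proj}_F\Big(\vartheta_F-\mu_eR_F^2\psi_{F,e}\frac{\rho_e}{|\rho_e|}\Big),\qquad \mu_e=\frac{\eta\epsilon}{32M_e}.\tag{5}$$
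Here $\operatorname{Proj}_F$ is the projection onto the ball of radius $13\nu_F$ about zero.

The step ends when no edge satisfies (4). Denote the final targets by $s_i[k]$, with $s_i[-1]=0$, and put $v_i[k]=s_i[k]-s_i[k-1]$. The control law is
$$u_i(t)=\tau^{-1}(CB)^{-1}\big(v_i[k]-\bar v[k]\big),\qquad t\in[k\tau,(k+1)\tau).\tag{6}$$
The common term $\bar v$ serves only to keep the inputs bounded. Agent 1 resets it to $v_1[k]$ and floods the new value if $k\le1$ or $|v_1[k]-\bar v[k-1]|>8D_0\epsilon$. Otherwise $\bar v[k]=\bar v[k-1]$.

We next describe the messages. Every change of a patch is flooded through $S_F$. Hence both endpoints of $e$ know the data of all patches in $\mathcal F_e$. By (6), $\sigma_e(k\tau)=s_e[k-1]$, so they also know $p_e(k\tau)=s_e[k-1]-y_e(k\tau)$ and can test (4) silently.

A call is flooded through $S_F$ to the manager. The manager obtains $q_F[k]$ by having the signed values $p_e(k\tau)$ added along shortest paths to the two representatives, and it floods the new patch data. A call therefore costs at most
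$$1+2|S_F|+2\ell_F\le3\omega_F\tag{7}$$
broadcasts. Each carries a patch label and $O(m)$ numbers.

### 3.3 The Main Result

**Theorem 1.** *Let Assumptions 1–3 hold. There are constants $c_0\in(0,1/2]$ and $c$, depending only on $(A,B,C)$, such that the following holds for $0<\tau\le c_0\eta\epsilon/W$.*

*(a) Almost surely every step ends, and for all $t\ge\tau$, all edges $e$ and all agents $i$,*
$$|y_e(t)|\le(1+\eta)\epsilon,\qquad |CBu_i(t)|\le12D\epsilon/\tau.$$
*The first bound holds from $t=0$ if $|y_e(0)|\le\epsilon$.*

*(b) For every $T>0$ and every competitor with $K$ updates on $[0,T]$, the number $\mathcal N(T)$ of events in $[0,T]$ satisfies*
$$\mathbb E\,\mathcal N(T)\le\frac{c}{\eta^2}\,\log^6N\,\log\frac1\tau\,\big(K+N(1+T)\big).\tag{8}$$
*Moreover, almost surely $|x_e(t)-x_e^*(t)|\le c\epsilon$ on $[\tau,T]$ for every edge.*

**Proof.** Fix $T$ and a competitor, and condition on the set-up. Consider the trials in the steps with $k\tau\le T$. For the moment, keep only the first $r_0$ of them, where $r_0$ is arbitrary. When a trial takes place, all earlier steps have ended, so the lemmas of Appendix B apply up to its time.

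Define
$$h_i=p_i+y_i^*,\qquad \theta_F[k]=h_{\alpha_F}(k\tau)-h_{\beta_F}(k\tau).$$
Since $\operatorname{dist}(\alpha_F,\beta_F)\le\ell_F$, we have $|\theta_F[k]-q_F[k]|\le\nu_F$.

We introduce virtual offsets $\xi_F$, which are used only in the analysis. Initially $\xi_F=0$. Immediately before each trial, say in step $k$, we set
$$\xi_F=\theta_F[k]-\pi_F(k)\quad\text{for every fresh patch }F,\tag{9}$$
and we leave the other $\xi_F$ unchanged. Thus $|\xi_F|\le13\nu_F$ at all times.

Put $M=\max_eM_e$, $\Delta=6(3+\max_{a,l}\delta_a^l)$ and $\kappa_i=K_i+1+T$. Lemma 1 gives
$$R_F|\psi_{F,e}|\le4,\qquad \ell_F\le\Delta R_F,\qquad \omega_F\le3\Delta|S_F|.\tag{10}$$
By Lemma 4, there are numbers
$$Y_F=c\log(1/\tau)(\kappa_{\alpha_F}+\kappa_{\beta_F})$$
such that $F$ is refreshed at most $Y_F$ times and $\xi_F$ has total variation at most $55\nu_FY_F$. Let $Y=\sum_F\omega_FY_F$.

Consider the Lyapunov function
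$$V=\sum_F\frac{\omega_F}{R_F^2}\,|\vartheta_F-\xi_F|^2.$$
Let $V_r$ be its value just before trial $r$, after (9) has been applied. Let $V_r^+$ be its value just after that trial. Initially $V=0$. Between trials only the virtual offsets change, and moving $\xi_F$ by $z$ raises $|\vartheta_F-\xi_F|^2$ by at most $52\nu_F|z|$. Since $V\ge0$, every realization satisfies
$$\sum_r(V_r-V_r^+)\le52\cdot55\sum_F\frac{\omega_F\nu_F^2}{R_F^2}Y_F\le c\,\epsilon^2\Delta^2Y.\tag{11}$$

Let trial $r$ occur at edge $e$ in step $k$, and let $g=\rho_e/|\rho_e|$. Denote by $\mathbb E_r$ the expectation given everything before its random choice. A refresh does not change $V$, and $\operatorname{Proj}_F$ does not increase the distance to $\xi_F$. The weight $\omega_F$ in $V$ cancels against the calling probability. Hence (5) and (10) give
$$\mathbb E_r(V_r-V_r^+)\ge\frac{2\mu_e}{M_e}\sum_{F\in\mathcal F_e\text{ fresh}}\psi_{F,e}\,g^T(\vartheta_F-\xi_F)-16\mu_e^2.\tag{12}$$

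Call the trial *good* if all patches in $\mathcal F_e$ are fresh, and *bad* otherwise. At a good trial, (2), (3) and (9) yield
$$\sum_{F\in\mathcal F_e}\psi_{F,e}(\vartheta_F-\xi_F)=s_e-h_e(k\tau)=\rho_e-y_e^*(k\tau).$$
The inner product of this vector with $g$ is at least $|\rho_e|-\epsilon>\eta\epsilon/2$. Therefore
$$\mathbb E_r(V_r-V_r^+)\ge\frac{\mu_e\eta\epsilon}{M_e}-16\mu_e^2=\frac{\eta^2\epsilon^2}{64M_e^2}.\tag{13}$$
At a bad trial we use $|\psi_{F,e}||\vartheta_F-\xi_F|\le104\epsilon\Delta$ in (12) and obtain
$$\mathbb E_r(V_r-V_r^+)\ge-208\mu_e\epsilon\Delta-16\mu_e^2\ge-\frac{7\epsilon^2\Delta}{M_e}.\tag{14}$$

To control the bad trials, let $Z_r=\omega_F$ if trial $r$ refreshes $F$, and $Z_r=0$ if it refreshes nothing. A bad trial has $\mathbb E_rZ_r\ge1/M_e$, whereas $\sum_rZ_r\le Y$ always. Thus
$$\mathbb E\sum_{r\text{ bad}}\frac1{M_e}\le Y.\tag{15}$$
In particular, the expected number of bad trials is at most $MY$. By (11) and (13)–(15), the expected number of good trials is at most $64\eta^{-2}M^2(c\Delta^2+7\Delta)Y$. Consequently,
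$$\mathbb E(\text{number of trials})\le c\,\eta^{-2}M^2\Delta^2Y.\tag{16}$$

The right side does not depend on $r_0$, so we may let $r_0\to\infty$. It follows that all steps with $k\tau\le T$ end almost surely. Competitors exist for every $T$, so every step ends almost surely. Lemma 3 now gives the claims about $y_e$ and $x_e-x_e^*$.

We next count the events. Let $\Omega$ be the sum of $\omega_F$ over all calls. Each trial contributes exactly $1$ to $\Omega$ in conditional expectation, so (16) also bounds $\mathbb E\,\Omega$.

Let $U$ be the number of pairs $(i,k)$ with $1\le k\le T/\tau$ and $v_i[k]\ne v_i[k-1]$. If no patch containing $i$ is called in step $k-1$ or $k$, then $s_i[k-2]$, $s_i[k-1]$ and $s_i[k]$ are values of one affine function. Hence $U\le2\Omega$.

By Lemma 3, $|v_i[k]-v_1[k]|\le4D_0\epsilon$ for $k\ge1$. Together with $|v_1[k]-\bar v[k]|\le8D_0\epsilon$, this proves the input bound. If $1\le k<k'$ are consecutive resets of $\bar v$, then $|v_1[k']-v_1[k]|>8D_0\epsilon$, so $v_i[k']\ne v_i[k]$ for every $i$. There are thus at most $2+U/N$ resets, and each costs at most $2N$ events. With (7), we get
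$$\mathcal N(T)\le3\Omega+3U+4N\le9\Omega+4N.$$

Finally, we average over the set-up. By (10), (16) and Lemma 2,
$$\mathbb E\,\Omega\le\frac{c}{\eta^2}\log\frac1\tau\ \mathbb E\Big[M^2\Delta^3\sum_F|S_F|(\kappa_{\alpha_F}+\kappa_{\beta_F})\Big]\le\frac{c}{\eta^2}\log\frac1\tau\,\log^6N\sum_i\kappa_i.$$
Since $\sum_i\kappa_i=K+N(1+T)$, this proves (8). ∎

**Remark 1.** With $\tau=c_0\eta\epsilon/W$, the factor in (8) is logarithmic in $W/\epsilon$. The time between two updates of an agent is at least $\tau$, which does not depend on the graph. Broadcasts occur in finite bursts at the sampling times.

**Remark 2.** If $CA=0$, as for single integrators, the drift term in Lemma 4 vanishes. It then suffices to cut $[0,T]$ at the competitor's updates. The same proof gives the bound $c\eta^{-2}\log^6N\log(2+T/\tau)(K+N)$, which has no term linear in $T$.

The next result covers the agents treated by state feedback in [1], and it uses the same gain matrix up to scaling.

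**Corollary 1.** *Let $(A,B)$ be stabilizable, with $B$ of full column rank. Choose $Q>0$ with $QA+A^TQ-QBB^TQ<0$, and put $C=B^TQ/\|B^TQ\|$. Let Assumptions 2 and 3 hold, and take $\tau$ as in Theorem 1. Suppose that some inputs with $K$ updates keep $|x_e^*|\le\epsilon$ on all edges during $[0,T]$, starting from the given initial states. Then the protocol almost surely keeps $|x_e|\le c\epsilon$ on all edges during $[\tau,T]$, and (8) holds.*

**Proof.** The matrix $CB$ is positive definite. For nonzero $z\in\ker C$ we have $z^TQB=0$, and hence
$$2z^TQ\Pi Az=z^T(QA+A^TQ-QBB^TQ)z<0.$$
Thus Assumption 1 holds. Since $\|C\|=1$, the given inputs define a competitor, and Theorem 1(b) applies. ∎

If $B$ is square and invertible, one may take $C=I$ instead. The state tolerance is then $(1+\eta)\epsilon$.

## 4 Lower Bounds

In this section $A=0$, $B=C=1$, $W=1$, and all initial states are zero. A controller *guarantees* a tolerance if it meets it almost surely for each disturbance allowed by Assumption 2.

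### 4.1 The Case of Tolerances Between Neighbors

The following result shows that logarithms of both $N$ and $1/\epsilon$ must appear in (8), and that they multiply.

**Theorem 2.** *Let the graph be the hypercube with $N=2^d$ nodes, and let $\epsilon\le(33d)^{-4}$. Consider a causal controller, possibly centralized and randomized, that guarantees $|x_e|\le3\epsilon/2$ on all edges. For every integer $b\ge1$ there are a horizon $T\le b\sqrt\epsilon$, a disturbance and a competitor with $K\le bN$, for which the controller makes at least*
$$\tfrac1{40}\,bN\log N\log(1/\epsilon)$$
*updates in expectation.*

**Proof.** Put $t_j=33d\epsilon\,5^{j-1}$, and let $J$ be the largest index with $t_J\le\sqrt\epsilon$. Then $J\ge1$ and $5^J>\epsilon^{-1/4}$. We first construct a block of length $t_J$.

For $j\le J$, split $[0.9t_j,t_j)$ into $d$ equal half-open slots, indexed by $(j,l)$. Let $g_{jl}$ be zero before slot $(j,l)$, rise linearly to $1$ at its midpoint, and remain equal to $1$. Let $\varphi_{jl}$ be the symmetric tent of height $1$ on that slot. With independent uniform signs $\zeta_{jl}$, define
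$$P_l(t)=0.8\epsilon\sum_{j=1}^J\zeta_{jl}\Big(\frac t{t_j}g_{jl}(t)+\varphi_{jl}(t)\Big),\qquad a_l=0.8\epsilon\sum_{j=1}^J\frac{\zeta_{jl}}{t_j}.$$
For $i\in\{0,1\}^d$, take $w_i=\sum_li_l\dot P_l$ and $u_i^*=-\sum_li_la_l$. Since $|\dot P_l|\le(1+32d)\epsilon/t_1\le1$, Assumption 2 holds.

On an edge in direction $l$, the competitor's disagreement is, up to sign,
$$P_l(t)-a_lt=0.8\epsilon\sum_j\zeta_{jl}\Big(\varphi_{jl}(t)-\frac t{t_j}\big(1-g_{jl}(t)\big)\Big).$$
Let $j$ be the first index with $t\le t_j$. The earlier terms of the sum vanish, term $j$ has modulus at most $1$, and the later terms add up to at most $1/4$ in modulus. So the disagreement is at most $\epsilon$, and it is zero at $t_J$. Concatenating $b$ independent blocks gives a competitor with $K\le bN$.

Now fix a slot $(j,l)$ and an edge in direction $l$. Condition on the controller's randomness and on all earlier signs. Suppose that, for both values of $\zeta_{jl}$, neither endpoint updates during the slot. By causality, the endpoints then use the same inputs in the two runs. At the midpoint of the slot, the two values of $x_e$ differ by at least $2\cdot0.8\cdot1.9\,\epsilon>3\epsilon$. This contradicts the guarantee.

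Hence an endpoint updates in the slot with probability at least $1/2$. The $N/2$ edges in direction $l$ are disjoint, so the expected total is at least $bJdN/4$. Some fixed choice of the signs attains this bound. The claim follows from $J>\log(1/\epsilon)/(4\log5)$ and $16\log5<40$. ∎

### 4.2 The Case of Tolerances Between All Pairs

Theorem 1 gives $|y_i-y_j|\le(1+\eta)\epsilon\operatorname{dist}(i,j)$ for arbitrary pairs. The next result shows that the dependence on distance cannot be removed, even against a competitor that keeps all pairs close.

**Theorem 3.** *Let the graph be a path with $4b+1$ agents, and let $0<\gamma<b$. Consider a causal, possibly randomized protocol in which each agent observes only its relative states with its neighbors and the messages it receives. Suppose that it guarantees $|x_1-x_N|\le\gamma\epsilon$. For every $T$ that is a multiple of $2\epsilon$, there is a disturbance for which zero inputs keep all pairs within $\epsilon$, while the protocol has at least $T/(4\epsilon)$ events in expectation.*

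**Proof.** Number the edges $1,\dots,4b$ and orient them along the path. Divide time into half-open slots of length $2\epsilon$, and let $\varphi$ be the tent of height $\epsilon$ on the current slot. In each slot draw an independent uniform sign $\zeta$. Put $w_e=\zeta\dot\varphi$ for $e\equiv1\pmod 4$, $w_e=-\zeta\dot\varphi$ for $e\equiv3\pmod4$, and $w_e=0$ on even edges. With zero inputs all pairs stay within $\epsilon$.

Condition on the protocol's randomness and the earlier signs. Suppose that neither sign produces an event in the current slot. Consider a third continuation with $w_e=\dot\varphi$ on all odd edges and $w_e=0$ on even edges. Each agent touches at most one odd edge. Until a first event occurs, it therefore observes exactly what it observes for one of the two signs. So the third continuation has no event either.

At the midpoint of the slot, its value of $x_1-x_N$ differs by $2b\epsilon>2\gamma\epsilon$ from the value for $\zeta=1$. This contradicts the guarantee. Thus each slot contains an event with probability at least $1/2$, and some fixed sequence of signs attains the stated bound. ∎

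## 5 Discussions

The setting differs from that of [1], where undisturbed agents measure their own states or outputs and reach exact consensus, also on directed graphs. Relative sensing matters for a bound like (8). If integrator agents start together and receive the same constant disturbance, then $K=0$. The own-state triggers of [1] nevertheless keep firing, at a rate that grows with the common speed.

Bidirectional links matter as well. Take a directed star of integrators whose hub senses and receives nothing. Give the hub a random disturbance $\pm1$ on successive intervals of length $4\epsilon$. A competitor updates only the hub, at most once per interval. By the two-run argument of Theorem 2, a protocol with tolerance $3\epsilon/2$ updates each leaf with probability at least $1/2$ in every interval. It therefore loses a factor of order $N$.

Three limitations remain. The upper bound has $\log^6N$ where the lower bound has $\log N$, and the constants have not been optimized. The disturbances may not react to the protocol's random choices. Finally, each burst of messages is treated as instantaneous, so communication delays are not covered.

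## 6 Conclusion

This paper has compared the events of a consensus protocol with the control updates of a centralized controller that knows the future. Under Assumptions 1–3, a distributed protocol on any connected undirected graph attains almost the same output tolerance between neighbors. After its set-up, it uses in expectation only a polylogarithmic multiple of $K+N(1+T)$ broadcasts and updates. For tight tolerances, a product of two logarithms is unavoidable in the worst case. The exact power of $\log N$, deterministic protocols and delayed communication are left open.

## Appendix A. The Lemmas on the Patches

Let $o_l(i)$ be the number of clusters of level $l$ that contain $i$.

**Lemma 1.** *Relations (2) and (10) hold. Moreover, every patch $F=(l,a,b,S)$ satisfies $S\subseteq\mathcal C_a^l\cap\mathcal C_b^{l+1}$, and*
$$M\le4\max_i\sum_{l=0}^{L+1}o_l(i).$$

**Proof.** Let $H_l(i)$ be the sum over $a$ of the length of $I_a^l(i)$ times the value of $h$ at the representative of $\mathcal C_a^l$. The intervals of each level partition $[0,1)$, so
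$$\sum_{F\text{ of level }l}\psi_F(i)(h_{\alpha_F}-h_{\beta_F})=H_l(i)-H_{l+1}(i).$$
We have $H_0(i)=h_i$, and $H_{L+1}(i)$ does not depend on $i$. Summing over $l$ and taking the difference across $e$ gives (2).

Across an edge, each $\chi_a^l$ changes by at most $2^{1-l}$, and so does each endpoint of $I_a^l$. Hence $\psi_{lab}$ changes by at most $4\cdot2^{-l}$. If an edge leaves the component $S$, then $\psi_{lab}$ vanishes at its outer endpoint. The same bound therefore holds for $\psi_F$.

On the support of $\psi_{lab}$, both $\chi_a^l$ and $\chi_b^{l+1}$ are positive. Over a distance less than $2^l$, the functions $f_a^l$ and $f_b^{l+1}$ increase by less than $2$. This proves the inclusion for clusters of levels $1,\dots,L$. At levels $0$ and $L+1$ it is immediate.

For $1\le l\le L$, the maximum in the definition of $f_a^l(i)$ is nonnegative. So $i\in\mathcal C_a^l$ implies $\operatorname{dist}(a,i)<2^l(\delta_a^l+3)$. Two members of a cluster of level $l$ are thus at distance at most $2^l\Delta/3$, which is also true for $l=0$ and $l=L+1$. The manager lies in both clusters, so $\ell_F\le\Delta R_F$.

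The set $S_F$ contains a ball of radius $R_F-1$. Hence $|S_F|\ge\min\{R_F,N\}\ge R_F/2$, and $\omega_F\le(1+2\Delta)|S_F|\le3\Delta|S_F|$.

Finally, at most $o_l(i)$ of the intervals $I_a^l(i)$ are nonempty. The common refinement of the partitions of levels $l$ and $l+1$ has at most $o_l(i)+o_{l+1}(i)$ nonempty intervals. This bounds the number of patches of level $l$ with $\psi_F(i)>0$. Summing over the levels and the two endpoints bounds $M_e$. ∎

**Lemma 2.** *For deterministic numbers $\kappa_i\ge0$,*
$$\mathbb E\Big[M^2\Delta^3\sum_F|S_F|(\kappa_{\alpha_F}+\kappa_{\beta_F})\Big]\le c\log^6N\sum_i\kappa_i.$$

**Proof.** We first recall the overlap estimate of [16]. Fix $i$, a level $1\le l\le L$ and an integer $1\le j<N$. Among the scores $\delta_a^l-2^{-l}\operatorname{dist}(a,i)$, condition on the value $z$ of the $(j+1)$-th largest and on the set of agents with the $j$ largest. By lack of memory, each of these $j$ scores independently exceeds $z+3$ with probability at least $e^{-3}$. If one of them does, then $o_l(i)\le j$. Hence
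$$\mathbb P(o_l(i)>j)\le(1-e^{-3})^j.$$
Also $o_0=o_{L+1}=1$. Thus $\mathbb E\,o_l(i)^2\le c$, and $\mathbb E\,e^{\lambda o_l(i)}\le2$ for an absolute constant $\lambda>0$.

The levels are independent. By Lemma 1 and a union bound,
$$\mathbb P(M>4t)\le N2^{L+2}e^{-\lambda t}\le8N^2e^{-\lambda t},\qquad \mathbb P\big(\max_{a,l}\delta_a^l>t\big)\le NLe^{-t}.$$
These tail bounds and the Cauchy–Schwarz inequality give
$$\|M^2\Delta^3\|_{L^2}\le c\log^5N.\tag{17}$$

Let $X$ be the expectation of $\sum_F|S_F|(\kappa_{\alpha_F}+\kappa_{\beta_F})$ given all $\delta_a^l$. The patches of a given pair of clusters are disjoint subsets of their intersection. So the patches that pair a cluster $\mathcal C$ of level $l$ with clusters of an adjacent level $l'$ have total size at most $\sum_{i\in\mathcal C}o_{l'}(i)$. Since the representatives are uniform,
$$X\le\sum_{|l-l'|=1}\ \sum_j\kappa_jX_{ll'j},\qquad X_{ll'j}=\sum_{\substack{\mathcal C\ni j\\ \text{of level }l}}\frac1{|\mathcal C|}\sum_{i\in\mathcal C}o_{l'}(i).$$
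Condition on level $l$, which is independent of level $l'$. By Minkowski's inequality, the conditional $L^2$ norm of $X_{ll'j}$ is at most $c\,o_l(j)$. Hence $\|X_{ll'j}\|_{L^2}\le c$, and $\|X\|_{L^2}\le c(L+1)\sum_j\kappa_j$.

The variables $M$ and $\Delta$ depend only on the $\delta_a^l$. The claim now follows from (17), the Cauchy–Schwarz inequality and $L\le1+\log N$. ∎

## Appendix B. The Lemmas on the Closed Loop

**Lemma 3.** *Let $c_0$ be sufficiently small, and suppose that steps $0,\dots,k$ have ended. Then the following holds on $[0,(k+1)\tau]$ for every edge.*

*(i) $|y_e(t)|\le(1+\eta)\epsilon$ for $t\ge\tau$, and also for $t<\tau$ if $|y_e(0)|\le\epsilon$.*

*(ii) $|v_e[j]|\le4\epsilon$ for $1\le j\le k$.*

*(iii) For every competitor and $t\le T$, $|x_e(t)-x_e^*(t)|\le c(\epsilon+W\mathbf 1_{t<\tau})$.*

**Proof.** We have $x_e=\Pi x_e+B(CB)^{-1}y_e$ and, since $\Pi B=0$,
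$$\frac d{dt}\Pi x_e=\Pi A\,\Pi x_e+\Pi AB(CB)^{-1}y_e+\Pi w_e.\tag{18}$$
Also $\dot p_e=-CAx_e-Cw_e$. Let $\bar y$ and $\bar p$ be the suprema of $|y_e|$ and $|\dot p_e|$ on $[0,(k+1)\tau]$. Assumptions 1 and 2 give $\bar p\le c_1(W+\bar y)$, where $c_1$ depends only on $(A,B,C)$.

On $[j\tau,(j+1)\tau]$, the vector $\sigma_e(t)$ is a convex combination of $s_e[j-1]$ and $s_e[j]$. Since step $j$ has ended,
$$|s_e[j]-p_e(j\tau)|\le(1+\eta/2)\epsilon.\tag{19}$$
Using $y_e=\sigma_e-p_e$, we obtain
$$|y_e(t)|\le(1+\eta/2)\epsilon+2\tau\bar p\qquad(t\ge\tau).\tag{20}$$
For $t<\tau$ the same bound holds with the first term replaced by $\max\{|y_e(0)|,(1+\eta/2)\epsilon\}$, because $s_e[-1]-p_e(0)=y_e(0)$.

Therefore $\bar y\le(\|C\|+2)W+2\tau c_1(W+\bar y)$. Note that $\tau\le c_0$. If $c_0\le1/(4c_1)$, we get $\bar y\le cW$ and hence $\bar p\le c_2W$. If also $c_0\le1/(4c_2)$, then $2\tau\bar p\le\eta\epsilon/2$. This proves (i). By (19), $|v_e[j]|\le(2+\eta)\epsilon+\tau\bar p\le4\epsilon$, which is (ii).

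The difference $x_e-x_e^*$ satisfies (18) without the disturbance and with $y_e-y_e^*$ in place of $y_e$. Its projection by $\Pi$ starts at zero. Moreover, $|y_e-y_e^*|$ is at most $cW$ before $\tau$ and at most $3\epsilon$ afterwards. Hence $|\Pi(x_e-x_e^*)|\le c(\epsilon+W\tau)\le c\epsilon$, and (iii) follows. ∎

**Lemma 4.** *In the setting of the proof of Theorem 1, let $Y_F=c\log(1/\tau)(\kappa_{\alpha_F}+\kappa_{\beta_F})$ with $c$ sufficiently large. Along any finite initial sequence of trials in $[0,T]$, the patch $F$ is refreshed at most $Y_F$ times, and $\xi_F$ has total variation at most $55\nu_FY_F$.*

**Proof.** From (1),
$$\dot h_i=CBu_i^*-CA(x_i-x_i^*).$$
Sum Lemma 3(iii) along a path from $\alpha_F$ to $\beta_F$. Up to the time of the last trial, this gives
$$\big|\dot h_{\alpha_F}-\dot h_{\beta_F}-CB(u_{\alpha_F}^*-u_{\beta_F}^*)\big|\le\ell_FG(t),\qquad G(t)=c(\epsilon+W\mathbf 1_{t<\tau}).$$
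Since $W\tau\le\epsilon$, we can partition $[0,T]$ into at most $c(1+T)$ intervals of length at most $1$, on each of which $\int G\le\epsilon$. Cut them further at the updates of $u_{\alpha_F}^*$ and $u_{\beta_F}^*$. This gives $J_F\le c(\kappa_{\alpha_F}+\kappa_{\beta_F})$ intervals. On each of them,
$$\theta_F[k]=\lambda(k)+\phi(k),$$
where $\lambda$ is affine, and both the supremum norm and the total variation of $\phi$ are at most $\nu_F$. In particular, $|q_F[k]-\lambda(k)|\le2\nu_F$.

A patch is refreshed at most once per step, because it is fresh afterwards. Let $k_1<k_2<k_3$ be consecutive refreshes in one interval. The line installed at $k_2$ interpolates $q_F$ at $k_1$ and $k_2$, so it is within $2\nu_F$ of $\lambda$ at both points. Since it is stale at $k_3$,
$$12\nu_F<|q_F[k_3]-\pi_F(k_3)|\le4\nu_F+4\nu_F\frac{k_3-k_2}{k_2-k_1}.$$
Thus successive gaps more than double. Each gap lies between $1$ and $1/\tau$, so an interval contains at most $2+\log(1/\tau)$ refreshes.

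Group together consecutive trials that lie in the same interval and begin with the same line $\pi_F$. There are at most $J_F(3+\log(1/\tau))$ groups. Within a group, the values assigned by (9) are $(\lambda-\pi_F)(k)+\phi(k)$, at nondecreasing indices $k$. At these indices $|(\lambda-\pi_F)(k)|\le14\nu_F$.

The variation of an affine function along a monotone sequence is the distance between its first and last values. The assigned values therefore have variation at most $28\nu_F+\nu_F$ within the group. The first assignment in the group moves $\xi_F$ by at most $26\nu_F$. Each group thus contributes at most $55\nu_F$. Since $\tau\le1/2$, we have $J_F(3+\log(1/\tau))\le Y_F$, and both claims follow. ∎
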